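\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mx}[1]{|#1|_{\max}}

\title{Sharp limits of edge-symmetric convex penalties\\ in the joint graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the fused graphical lasso (FGL) can be improved by changing its penalty. The task is to estimate $K\ge2$ sparse Gaussian precision matrices of dimension $p$, from $n$ observations each, with small entrywise error and without reporting a false edge or a false difference between classes. The matrices have unit diagonal, and the absolute partial correlations of each feature sum to at most $\alpha$. We allow every convex penalty that treats all pairs of features alike, even one chosen with knowledge of the data and the truth. There is a sharp threshold at $\alpha_K=\sqrt{2K/(2K-1)}-1$. Above it, we construct a model of degree at most six on which every such penalty yields a false positive or a non-vanishing error at a fixed fraction of the features. Below it, we find the best worst-case error, including its leading constant, and show that FGL attains it. We also find the best constant over all estimators, which is strictly smaller and does not depend on $\alpha$. The results are asymptotic, with $K$ fixed, $p\to\infty$, and a degree bound $6\le d\le p^{o(1)}$ such that $d^2\log p=o(n)$.

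\medskip
\noindent{\bf Keywords}: convex penalty; differential network; fused graphical lasso; Gaussian graphical model; irrepresentable condition; minimax lower bound
\end{abstract}

\section{Introduction}

Consider measurements on $p$ features in each of $K$ related classes, such as several subtypes of a disease. Under a Gaussian model, class $k$ is described by a precision matrix $\Omega^{(k)}$, whose nonzero off-diagonal entries are the edges of a network. An analyst usually wants to know which edges are present, and which of them differ between classes.

The joint graphical lasso of \citet{DWW} addresses both questions with one convex program. Let $S^{(k)}$ be the sample covariance matrix of class $k$. When each class has $n$ observations, the program can be written as
\begin{equation}
\underset{\Theta^{(1)},\ldots,\Theta^{(K)}\succ0}{\mathrm{minimize}}\ \left\{\sum_{k=1}^K\Big(\trace(S^{(k)}\Theta^{(k)})-\log\det\Theta^{(k)}\Big)+P(\Theta)\right\},
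\label{jgl}
\end{equation}
where $P$ is a convex penalty, into which we have absorbed a factor $1/n$. The \emph{fused graphical lasso} (FGL) takes
\begin{equation}
P(\Theta)=\lambda_1\sum_{k}\sum_{i\ne j}|\theta^{(k)}_{ij}|+\lambda_2\sum_{k<k'}\sum_{i,j}|\theta^{(k)}_{ij}-\theta^{(k')}_{ij}|.
\label{fgl}
\end{equation}
Its solution has exact zeros and exact ties between classes, so that edges and differential edges can be read off directly. Danaher et al.\ assess it by simulation, counting false positives of both kinds, and they find differential edges the harder target.

Formulation (\ref{jgl}) leaves the penalty open. One might therefore hope that some other convex penalty would avoid false positives with less distortion of the estimates, or under stronger dependence among the features. In this paper, we settle the worst-case form of this question for convex penalties that treat all pairs of features alike. We suppose that the precision matrices are sparse with unit diagonal, and that the absolute partial correlations of each feature sum to at most $\alpha<1$. Put
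\begin{equation}
\kappa=1+\sqrt2\,(K-1),\qquad
\alpha_K=\sqrt{\frac{2K}{2K-1}}-1,\qquad
C(K,\alpha)=1+\frac{\kappa\,(1+\alpha)^2}{2K-(2K-1)(1+\alpha)^2}.
\label{constants}
\end{equation}
For fixed $K\ge2$, in the asymptotic regime (\ref{regime}) below, we prove the following.
\begin{enumerate}
\item If $\alpha<\alpha_K$, then the smallest worst-case entrywise error that such a penalty can achieve without false positives is $\{C(K,\alpha)+o(1)\}\sqrt{2\log p/n}$. FGL achieves it.
\item If $\alpha>\alpha_K$, then there is a model on which no such penalty gives an estimate that is both consistent and free of false positives, however fast $n$ grows.
\item Over all estimators, the best constant is $C(K,0)=1+\kappa$, for every $\alpha\in(0,1)$.
\end{enumerate}
The threshold is low: $\alpha_2\approx0.155$, and $\alpha_K\approx1/(4K)$ for large $K$. Table \ref{tab} gives some values.

An informal calculation with two classes shows where the threshold comes from. Think of the subgradient of $P$ as a pull on each entry. To hold an entry at zero against a disturbance of size $L$, the penalty must be able to pull with strength $L$. To hold two classes together against disturbances $L$ and $-L$, it must be able to exert pulls that differ by $2L$. Convexity makes these requirements add up, so at an edge with $0<\theta^{(1)}_{ij}<\theta^{(2)}_{ij}$ the second class is pulled with strength at least $3L$. But the likelihood can pass a fraction $2\alpha+\alpha^2$ of such pulls on to a neighbouring entry, where it acts as a new disturbance. No value of $L$ is large enough if $3(2\alpha+\alpha^2)>1$, that is, if $\alpha>\alpha_2$.

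Section \ref{setting} defines the models, the loss and the penalties. Section \ref{lower} gives the lower bound, and Section \ref{upper} shows that FGL attains it and compares it with the best possible estimator. We review earlier work in Section \ref{related}, comment on tuning in Section \ref{tuning}, and conclude in Section \ref{discussion}. The proofs are in the appendices.

\begin{table}[t]
\centering
\caption{\it The threshold $\alpha_K$, and the best worst-case error without false positives in units of $\sqrt{2\log p/n}$, computed from (\ref{constants}). A dash means that $\alpha>\alpha_K$.}
\label{tab}
\medskip
\begin{tabular}{c|c|c|ccc}
 & & All estimators & \multicolumn{3}{c}{Edge-symmetric convex penalties}\\
$K$ & $\alpha_K$ & $0<\alpha<1$ & $\alpha=0.02$ & $\alpha=0.05$ & $\alpha=0.10$\\ \hline
2 & 0.155 & 3.4 & 3.9 & 4.8 & 8.9\\
3 & 0.095 & 4.8 & 6.0 & 9.7 & --\\
5 & 0.054 & 7.7 & 11.9 & 95.7 & --\\
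10 & 0.026 & 14.7 & 62.5 & -- & --
\end{tabular}
\end{table}

\section{Joint estimation without false positives}
\label{setting}

We first fix notation. For a matrix $A$, we write $\mx{A}$ for its largest absolute entry and $\|A\|$ for its largest absolute row sum. A symbol such as $\Theta$ without a class superscript denotes a $K$-tuple of symmetric matrices. Products and inverses of tuples are taken class by class, and norms are maximized over the classes. We write $\theta_{ij}=(\theta_{ij}^{(1)},\ldots,\theta_{ij}^{(K)})\in\mathbb R^K$, or $\theta_f$ when $f=\{i,j\}$. The standard basis of $\mathbb R^K$ is $e_1,\ldots,e_K$, and $|v|$ is the Euclidean norm.

\subsection{The models and the loss}

Throughout, $K\ge2$ and $\alpha\in(0,1)$ are fixed. Class $k$ provides $n$ observations from $N(0,\Sigma^{(k)})$, and all observations are independent. The matrix $S^{(k)}$ is the average of their outer products, and $\Omega=\Sigma^{-1}$. Let $\cU(\alpha,d)$ be the set of tuples $\Omega$ such that, for all $i$ and $k$,
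\[
\omega^{(k)}_{ii}=1,\qquad \sum_{j\ne i}|\omega^{(k)}_{ij}|\le\alpha,\qquad \#\{j\ne i:\omega_{ij}^{(k)}\ne0\}\le d.
\]
The off-diagonal entries are then the partial correlations with their signs reversed, and $\|\Sigma\|\le1/(1-\alpha)$. We put $r=\sqrt{2\log p/n}$. All of our results hold in the regime
\begin{equation}
p\to\infty,\qquad d\ge6,\qquad \log d=o(\log p),\qquad d^2\log p=o(n),
\label{regime}
\end{equation}
which allows $p$ to be much larger than $n$.

An estimate $\hT$ has a \emph{false positive} at a pair $i\neq j$ if, for some classes $k$ and $k'$,
\[
\omega_{ij}^{(k)}=0\ \text{ but }\ \hat\theta_{ij}^{(k)}\ne0,\qquad\text{or}\qquad
\omega_{ij}^{(k)}=\omega_{ij}^{(k')}\ \text{ but }\ \hat\theta_{ij}^{(k)}\ne\hat\theta_{ij}^{(k')}.
\]
These are the false edges and false differential edges that \citet{DWW} count for FGL. Our loss is
\[
\cL(\hT,\Omega)=\begin{cases}\mx{\hT-\Omega}&\text{if $\hT$ has no false positive},\\ \infty&\text{otherwise}.\end{cases}
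\]
If $\cL\le\delta$, then every reported edge and difference is real, every edge larger than $\delta$ is reported, and so is every difference larger than $2\delta$.

\subsection{Edge-symmetric penalties}

\begin{definition}
A convex function $P$ on $K$-tuples of symmetric matrices, with values in $\mathbb R\cup\{\infty\}$, is \emph{edge-symmetric} if its value is unchanged when the vectors $\theta_f$ and $\theta_g$ are exchanged, for any two off-diagonal pairs $f$ and $g$. Given the data, an \emph{edge-symmetric solution} is a tuple that solves (\ref{jgl}), with finite objective value, for at least one such $P$.
\end{definition}

This covers every penalty $\sum_{i\ne j}h(\theta_{ij})$ with $h$ convex, plus any convex function of the diagonal. Examples are FGL, the group graphical lasso of \citet{DWW}, and the sequential fused penalty of \citet{Yang}. It also covers penalties that are not sums over edges, such as sorted $\ell_1$ norms and Frobenius norms of differences between classes. The penalty need not be a norm, and it need not treat the classes alike.

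\section{A lower bound for all edge-symmetric penalties}
\label{lower}

Our main result is proved in Appendix 1.

\begin{theorem}
\label{thm:lower}
Let $d\ge6$.
\begin{enumerate}
\item[(a)] Suppose that $\alpha<\alpha_K$, that $p\to\infty$ and that $\log p=o(n)$. For each $\eta>0$ there is a sequence of models $\Omega\in\cU(\alpha,d)$ such that, with probability tending to one, every edge-symmetric solution satisfies
\[
\cL(\hT,\Omega)\ge\{C(K,\alpha)-\eta\}\,r.
\]
\item[(b)] Suppose that $\alpha>\alpha_K$ and that $n,p\to\infty$. There are a constant $\epsilon=\epsilon(K,\alpha)>0$ and a sequence of models $\Omega\in\cU(\alpha,d)$ for which the following holds with probability tending to one. In every edge-symmetric solution, at least $\epsilon p$ features have in their row a false positive or an entry whose error exceeds $\epsilon$.
\end{enumerate}
\end{theorem}

Since $C(K,\alpha)\to\infty$ as $\alpha\uparrow\alpha_K$, part (a) shows that no finite constant is attainable at $\alpha=\alpha_K$.

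Both parts hold for all penalties simultaneously. They therefore apply when the penalty is selected by AIC or cross-validation, and even when it is designed by someone who sees both the data and $\Omega$. In a statement of this kind some restriction on $P$ is unavoidable, because any positive definite tuple solves (\ref{jgl}) when $P$ is infinite everywhere else.

The failure in part (b) is not caused by signals that shrink with the sample size. The models are block diagonal, with blocks of 36 features taken from a finite list that does not depend on $n$ or $p$. The blocks serve as tests of the penalty. Some contain a zero or a tie that must be held against the pulls on three neighbouring entries, and others contain an edge whose $K$ values form a staircase. Convexity and symmetry force the pulls needed at the former to accumulate at the latter. A general penalty might cancel the disturbances by exerting much larger pulls on the diagonal or on the strong edges. We rule this out by running a weak cycle through each block, which bounds every pull in the block by the pulls on its non-edges.

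\section{Sharpness of the lower bound}
\label{upper}

\subsection{FGL attains the bound}

Let $\alpha<\alpha_K$ and $\beta=2\alpha+\alpha^2$, so that $(2K-1)\beta<1$. Fix $\eta>0$ and a number $b$ with $\beta<b<1/(2K-1)$, and set
\begin{equation}
u=(1+\eta)r,\qquad F=\frac{\kappa u}{1-(2K-1)b},\qquad
\lambda_2=\frac{u}{\sqrt2}+bF,\qquad \lambda_1=(K-1)\lambda_2+u+bF.
\label{lambdas}
\end{equation}
A direct calculation gives $\lambda_1+(K-1)\lambda_2=F$, so $F$ is the largest pull that FGL can exert on an entry.

\begin{theorem}
\label{thm:fgl}
Assume (\ref{regime}) and $\alpha<\alpha_K$. With probability tending to one, uniformly over $\Omega\in\cU(\alpha,d)$, the FGL estimate with tuning parameters (\ref{lambdas}) satisfies
\[
\cL(\hT,\Omega)\le(1+\eta)\left\{1+\frac{\kappa(1+b)}{1-(2K-1)b}\right\}r.
\]
\end{theorem}

The proof is in Appendix 2. The coefficient of $r$ tends to $C(K,\alpha)$ as $\eta\downarrow0$ and $b\downarrow\beta$. Hence the constant and the threshold in Theorem \ref{thm:lower} are both exact. To first order in the worst case, FGL with two preset tuning parameters does as well as the best edge-symmetric penalty chosen with hindsight.

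\subsection{Comparison with arbitrary estimators}

The next result, proved in Appendix 3, identifies the part of $C(K,\alpha)$ that no method can avoid.

\begin{theorem}
\label{thm:all}
Assume (\ref{regime}), and let $\alpha\in(0,1)$ and $\eta>0$.
\begin{enumerate}
\item[(a)] For every sequence of estimators, $\inf_{\Omega\in\cU(\alpha,d)}\Pr\{\cL(\hT,\Omega)\le(1+\kappa-\eta)r\}\to0$.
\item[(b)] There is a sequence of estimators for which $\inf_{\Omega\in\cU(\alpha,d)}\Pr\{\cL(\hT,\Omega)\le(1+\kappa+\eta)r\}\to1$.
\end{enumerate}
\end{theorem}

The estimator in (b) solves a linear feasibility problem for each class, applies a bias correction, and then groups the $K$ values of each edge by their gaps. Thus, below the threshold, the worst-case loss of FGL can be improved by exactly the factor $C(K,\alpha)/(1+\kappa)$. This factor is close to one when $K\alpha$ is small, and it diverges as $\alpha\uparrow\alpha_K$.

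\section{Relationship to previous results}
\label{related}

The theorems of \citet{DWW} describe the block structure of the solution to (\ref{jgl}), while their evidence on false positives is empirical. Later theory for joint estimators includes the analysis of a Laplacian penalty by \citet{Saegusa} and the inference procedures based on FGL of \citet{Zhang}.

The leakage of shrinkage from one parameter into another is the subject of the irrepresentable condition \citep{ZhaoYu}. For one class, \citet{Meinshausen} gave an example in which the graphical lasso selects the wrong graph, and \citet{Ravikumar} gave sufficient conditions for it to select the right one. \citet{Vaiter} extended the condition to a wide family of regularizers. Two recent papers are closest to ours. \citet{Graczyk} give sufficient conditions for the log-determinant estimator with a given polyhedral norm, including fused penalties, to recover its pattern of zeros and ties. \citet{Hejny} characterize pattern recovery by a given penalty in regression with fixed dimension. They show that the sequential fused lasso can fail even with independent predictors, that reweighting repairs it, and that two-step procedures need no irrepresentable condition.

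These results examine one penalty at a time, and so leave open whether a better penalty exists. Theorem \ref{thm:lower} treats all edge-symmetric penalties at once. Lower bounds over a whole class of convex penalties were obtained by \citet{Celentano}, for the squared error in regression with Gaussian design. For multitask regression with the all-pairs fusion penalty, \citet{LiLi} obtain minimax Frobenius rates and conditions under which a majority of identical tasks is pooled exactly. We are not aware of an earlier result that determines the dependence tolerated by the best penalty in (\ref{jgl}), or that shows FGL to be optimal with a sharp constant.

Several of our tools are borrowed. The proof of Theorem \ref{thm:fgl} is a primal--dual witness argument in the manner of \citet{Ravikumar}, arranged so that no constant is lost. The estimator in Theorem \ref{thm:all}(b) combines the constraint used in CLIME \citep{Cai}, the bias correction of \citet{Jankova}, and grouping by gaps, which goes back to \citet{Tukey}. Theorem \ref{thm:all}(a) rests on a familiar point about multiple comparisons: equality is transitive, whereas statistical indistinguishability is not.

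\section{Tuning parameter selection}
\label{tuning}

For every admissible $b$ and $\eta$, the tuning parameters (\ref{lambdas}) satisfy
\[
K<\frac{\lambda_1}{\lambda_2}=K-1+\frac{u+bF}{u/\sqrt2+bF}<K-1+\sqrt2.
\]
When the aim is to avoid false positives, the optimal worst-case constant can therefore be reached with $\lambda_1/\lambda_2$ between $K$ and $K+0.42$. The two-class experiment in Section 7.2 of \citet{DWW} uses the ratio $2$, at the edge of this range. Other aims, such as detecting a weak edge that all classes share, may call for heavier fusion.

\section{Discussion}
\label{discussion}

For estimation without false positives over $\cU(\alpha,d)$ in the regime (\ref{regime}), no edge-symmetric convex penalty improves on FGL to first order, and all such penalties fail once $\alpha$ exceeds $\alpha_K$. Any improvement has to leave this class. It can come from processing a preliminary estimate, as in Theorem \ref{thm:all}(b). Edge-specific adaptive weights, penalties built around nodes, and nonconvex penalties such as those of \citet{Guo} and \citet{Zhu} also lie outside Theorem \ref{thm:lower}.

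Our conclusions concern the worst case, with equal sample sizes and a fixed number of classes. FGL may recover a particular model whose dependence is far above $\alpha_K$. We have made no attempt to optimize the constant $\epsilon$ in Theorem \ref{thm:lower}(b), which is very small in our construction, or the values of $n$ and $p$ at which the limits take effect. We do not know the corresponding threshold for unequal sample sizes.

\section*{Appendix 1: Proof of Theorem \ref{thm:lower}}

\subsection*{Preliminaries}

For a positive definite tuple $\hT$, define
\[
\Delta=\hT-\Omega,\qquad Z=\hT^{-1}-S,\qquad N=S-\Sigma,\qquad E=Z+N,\qquad \xi=\Omega N\Omega.
\]
The entries $z_{ij}^{(k)}$ of $Z$ are the pulls mentioned in the text. Since $E=\hT^{-1}-\Omega^{-1}$,
\begin{equation}
\Delta=-\Omega E\hT=-\Omega Z\Omega-\xi-\Omega E\Delta.
\label{identity}
\end{equation}

The matrix $\Omega^{(k)}S^{(k)}\Omega^{(k)}$ is the sample covariance matrix of $n$ draws from $N(0,\Omega^{(k)})$. Hence $\xi^{(k)}_{ij}$ is a mean of $n$ independent centred products of standard normal variables, and each product has variance $1+(\omega_{ij}^{(k)})^2$. We use two standard facts about a mean $\bar X$ of $n$ independent copies of a centred sub-exponential variable with variance $V>0$. Bernstein's inequality states that
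\begin{equation}
\Pr(|\bar X|\ge x)\le2\exp\{-nx^2/(2V+C_0x)\},
\label{bernstein}
\end{equation}
where $C_0$ depends only on an upper bound for the sub-exponential norm and a lower bound for $V$. In particular, $\mx{N}\le Ar$ with probability tending to one when $p\to\infty$ and $\log p=o(n)$, for a constant $A$ that depends only on a bound for $\|\Sigma\|$. The moderate deviation principle \citep[Theorem 3.7.1]{DZ} states that, for a fixed distribution,
\begin{equation}
\log\Pr(\bar X\ge x_n)=-(1+o(1))\,nx_n^2/(2V)\qquad\text{if }0<x_n\to0\text{ and }nx_n^2\to\infty.
\label{mdp}
\end{equation}

The following lemma is our only use of the assumptions on the penalty.

\begin{lemma}
\label{lem:monotone}
Every edge-symmetric solution satisfies $\langle z_g-z_f,\hat\theta_g-\hat\theta_f\rangle\ge0$ for all off-diagonal pairs $f$ and $g$.
\end{lemma}

\begin{proof}
Let $\Theta$ be any tuple of symmetric matrices. A short step from $\hT$ towards $\Theta$ preserves positive definiteness. Optimality and the convexity of $P$ therefore give
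\[
P(\Theta)\ge P(\hT)+\sum_k\trace\{Z^{(k)}(\Theta^{(k)}-\hT^{(k)})\}.
\]
Now let $\Theta$ be $\hT$ with $\hat\theta_f$ and $\hat\theta_g$ exchanged. Then $P(\Theta)=P(\hT)$, and the sum equals $-2\langle z_g-z_f,\hat\theta_g-\hat\theta_f\rangle$.
\end{proof}

\subsection*{The construction}

Fix $a$ with $0<a<\min(\alpha,1/4)$. In this appendix, put $b=2a+a^2$. Let $s>0$ be a small constant and let $t=s^5$. Define
\[
\cX=\{-2K,\ldots,2K\}^K,\qquad \cV=\{\pm e_c:1\le c\le K\}\cup\{e_c-e_{c'}:c\ne c'\}.
\]
A \emph{type} consists of two distinct classes $c,c'$ and three vectors $y,w,w'\in\cX$. The number $J$ of types depends only on $K$.

A \emph{block} of a given type has 36 features, labelled by the integers modulo 36, and unit diagonal. Consecutive features are joined by an entry equal to $s$ in every class; we call these entries the cycle. The six multiples of 6 are the \emph{core} features, and we name them $i,j,l,m,l',m'$. Among them we set
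\begin{align*}
\omega_{ij}&=ty, & \omega_{il}=\omega_{jm}&=ae_c, & \omega_{lj}=\omega_{im}=\omega_{lm}&=tw,\\
 & & \omega_{il'}=\omega_{jm'}&=ae_{c'}, & \omega_{l'j}=\omega_{im'}=\omega_{l'm'}&=tw'.
\end{align*}
All other entries are zero. The pair $\{i,j\}$ is the \emph{target} of the block. Two distinct features of a block form a \emph{null pair} if they are neither consecutive nor both in the core. Thus $\omega_f=0$ for every null pair $f$.

The model $\Omega$ is block diagonal, with $Q=\lfloor p/(36J)\rfloor$ blocks of each type. Any remaining features are isolated. In each class, a row has at most six nonzero off-diagonal entries, and their absolute sum is at most $a+2s+6Kt$. We take $s$ so small that this is at most $\min(\alpha,1/2)$. Then $\Omega\in\cU(\alpha,6)$ and $\|\Sigma\|\le2$.

Call a block \emph{clean} for $\hT$ if its rows contain no false positive and no entry with error larger than $s^{10}$.

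\begin{lemma}
\label{lem:main}
For each $A\ge1$ there are positive constants $B$ and $s_0$, depending only on $K$ and $A$, with the following property. Let $s\le s_0$ and $u>0$, let $\hT$ be an edge-symmetric solution, and let $\cB$ be a family of clean blocks such that
\begin{enumerate}
\item[(i)] within each block of $\cB$, all entries of $N$ are at most $Au$ in absolute value;
\item[(ii)] for each type and each $v\in\cV$, some block of that type in $\cB$ has $-\langle v,\xi_f\rangle\ge|v|u$ at its target $f$.
\end{enumerate}
Then there is a number $T>0$ such that
\begin{align}
\{1-(2K-1)b+Bs\}\,T&\ge2K\kappa u,\label{T1}\\
\mx{\Delta}&\ge(b-Bs)\,T+(1+\kappa)u.\label{T2}
\end{align}
\end{lemma}

\begin{proof}
All entries and pairs in this proof lie within blocks of $\cB$, and the constants in $O(\cdot)$ depend only on $K$ and $A$. In the rows of a clean block, $\hT$ vanishes wherever $\Omega$ does. Hence (\ref{identity}) holds within each block separately. Let
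\[
\Lambda=u+\max\{|z_f^{(k)}|: f\text{ a null pair},\ 1\le k\le K\}.
\]

\medskip
\noindent\emph{Step 1: all entries of $E$ and $Z$ are $O(s^{-4}\Lambda)$.}

Fix a block and a class. By (i), $E$ is $O(\Lambda)$ on null pairs. For a null pair $\{h,h'\}$ we have $\Delta_{hh'}=0$, so (\ref{identity}) gives
\begin{equation}
\sum_{q,q'}\omega_{hq}\,E_{qq'}\,\hat\theta_{q'h'}=0.
\label{nulleq}
\end{equation}
Here $q$ ranges over $h$ and its neighbours in the true graph, and $q'$ over $h'$ and its neighbours. For small $s$, the absolute coefficients in (\ref{nulleq}) sum to at most 4. If $q$ is next to $h$ on the cycle and $q'$ is next to $h'$, then the coefficient of $E_{qq'}$ is at least $s^2/2$. Such an entry is therefore bounded by $8s^{-2}$ times the largest absolute entry of $E$ in the remaining terms. We apply this in three ways.
\begin{itemize}
\item For distinct core features $q$ and $q'$, take $h=q+1$ and $h'=q'+1$. The terms come from $\{q,q+1,q+2\}\times\{q',q'+1,q'+2\}$, and all but $(q,q')$ are null pairs. So $E_{qq'}=O(s^{-2}\Lambda)$.
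\item For consecutive features $q$ and $q+1$, take $h=q-1$ and $h'=q+2$. Apart from $(q,q+1)$, the pairs in $\{q-2,q-1,q\}\times\{q+1,q+2,q+3\}$ are at cyclic distance between 2 and 5, and so are null. At most one of $h,h'$ is a core feature, and it may have further neighbours in the core. In that case the triple around the other one is at distance at least 2 from the whole core, so the additional pairs are null as well. So $E_{q,q+1}=O(s^{-2}\Lambda)$.
\item For a diagonal entry $E_{qq}$, take $h=q-1$ and $h'=q+1$. The two ranges of summation have only $q$ in common, so the remaining terms are off-diagonal and have just been bounded. So $E_{qq}=O(s^{-4}\Lambda)$.
\end{itemize}
The bound for $Z=E-N$ follows from (i).

We record one consequence. If $\omega_g-\omega_f=tv$ with $v\in\cV$, then $\hat\theta_g-\hat\theta_f=tv+O(s^{10})$. Dividing the inequality of Lemma \ref{lem:monotone} by $t=s^5$, and using Step 1, we obtain
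\begin{equation}
\langle v,z_g\rangle\ge\langle v,z_f\rangle-O(s\Lambda)\qquad\text{whenever }\omega_g-\omega_f=tv.
\label{mono}
\end{equation}

\medskip
\noindent\emph{Step 2: the disturbance at a target.}

Evaluate (\ref{identity}) at the target of a block, in the class $c$ of its type. By Step 1, $\Omega E\Delta$ contributes $O(s^6\Lambda)$. In $(\Omega Z\Omega)_{ij}$, the terms that use an entry of $\Omega$ proportional to $t$ contribute $O(ts^{-4}\Lambda)=O(s\Lambda)$. Of the other terms, those that use a cycle entry of $\Omega$ involve $Z$ only at null pairs, so they too contribute $O(s\Lambda)$. What is left is
\begin{equation}
z_{ij}^{(c)}+\Delta^{(c)}_{ij}=-\big(az^{(c)}_{lj}+az^{(c)}_{im}+a^2z^{(c)}_{lm}\big)-\xi^{(c)}_{ij}+O(s\Lambda).
\label{target}
\end{equation}
The same holds in class $c'$, with $l',m'$ in place of $l,m$.

For a class $k$ and a sign $\sigma\in\{-1,1\}$, define
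\[
M_{k,\sigma}=\max_{w\in\cX}\ \min_{g:\,\omega_g=tw}\ \sigma z_g^{(k)},\qquad T=\sum_{k,\sigma}M_{k,\sigma},
\]
where $g$ ranges over off-diagonal pairs. Each minimum is over a nonempty set, because $\cB$ contains every type.

Given $y\in\cX$ and $v\in\cV$, choose a type with this $y$ such that $\{c,c'\}$ contains the support of $v$. If $v_c\neq0$, let $w$ attain the maximum in $M_{c,-v_c}$, and choose $w'$ for $c'$ in the same way. Take the block of this type supplied by (ii). By (\ref{target}), its target $f$ satisfies $\omega_f=ty$ and
\begin{equation}
\langle v,z_f+\Delta_f\rangle\ge b\sum_{k:\,v_k\ne0}M_{k,-v_k}+|v|u-O(s\Lambda).
\label{test}
\end{equation}
If $\langle v,y\rangle=0$, then $v$ describes a true zero or a true tie at $f$. In that case $\langle v,\Delta_f\rangle=0$, since the block is clean.

\medskip
\noindent\emph{Step 3: accumulation along a staircase.}

Fix $k$ and $\sigma$, and list the classes as $k_1,\ldots,k_K$ with $k_K=k$. Put
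\[
x=\sigma\sum_{h=1}^K(2h-1)e_{k_h},\qquad v^1=\sigma e_{k_1},\qquad v^h=\sigma(e_{k_h}-e_{k_{h-1}})\quad(2\le h\le K).
\]
Then $x$ and $x-v^h$ belong to $\cX$, and $\langle v^h,x-v^h\rangle=0$. Let $g$ be any pair with $\omega_g=tx$. Applying (\ref{test}) with $y=x-v^h$ and $v=v^h$, and then (\ref{mono}), gives
\[
\langle v^h,z_g\rangle\ge b\sum_{k':\,v^h_{k'}\ne0}M_{k',-v^h_{k'}}+|v^h|u-O(s\Lambda).
\]
We add these $K$ inequalities. We have $\sum_hv^h=\sigma e_k$ and $\sum_h|v^h|=\kappa$. On the right, each class other than $k$ occurs once with each sign, while $k$ occurs only in $M_{k,-\sigma}$. Therefore
\begin{equation}
\sigma z_g^{(k)}\ge b\,(T-M_{k,\sigma})+\kappa u-O(s\Lambda)\qquad\text{whenever }\omega_g=tx.
\label{stair}
\end{equation}
Taking $w=x$ in the definition of $M_{k,\sigma}$ yields
\begin{equation}
(1+b)M_{k,\sigma}\ge bT+\kappa u-O(s\Lambda).
\label{M}
\end{equation}

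\medskip
\noindent\emph{Step 4: $\Lambda\le3T$.}

Let $f$ be a null pair. Apply (\ref{mono}) with $v=\sigma e_k$ to every pair $g$ with $\omega_g=t\sigma e_k$. This gives
\begin{equation}
\sigma z_f^{(k)}\le M_{k,\sigma}+O(s\Lambda).
\label{nullbound}
\end{equation}
Summing over $k$ and $\sigma$ shows that $T\ge-O(s\Lambda)$. Since $\kappa>2>1+b$, it follows from (\ref{M}) that every $M_{k,\sigma}$ is at least $u-O(s\Lambda)$. Consequently $u$ and every $M_{k,\sigma}$ are at most $T+O(s\Lambda)$. By (\ref{nullbound}), $\Lambda\le2T+O(s\Lambda)$. For small $s_0$ we conclude that $0<\Lambda\le3T$, so all of the error terms above are $O(sT)$.

\medskip
\noindent\emph{Step 5: conclusion.}

Summing (\ref{M}) over the $2K$ choices of $(k,\sigma)$ gives (\ref{T1}). For (\ref{T2}), take $x$ as in Step 3 with $\sigma=1$, and apply (\ref{test}) with $y=x$ and $v=-e_k$. This produces a pair $f$ with $\omega_f=tx$ and
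\[
-\Delta_f^{(k)}\ge z_f^{(k)}+bM_{k,1}+u-O(sT)\ge bT+(1+\kappa)u-O(sT),
\]
where the second inequality is (\ref{stair}).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}(a)}

Fix $\eta'\in(0,1/2)$ and let $u=(1-\eta')r$. By (\ref{bernstein}), condition (i) of Lemma \ref{lem:main} holds for all blocks with probability tending to one, for a constant $A$ that does not depend on $a$, $s$ or $\eta'$.

Fix a type and $v\in\cV$. At the target $f$ of a block of this type, $-\langle v,\xi_f\rangle$ is a mean of $n$ independent copies of a fixed sub-exponential variable, whose variance is at least $|v|^2$. By (\ref{mdp}), it is at least $|v|u$ with probability at least $p^{-(1-\eta')^2-o(1)}$. The $Q$ blocks of this type are independent, and $Q$ is of order $p$. So with probability tending to one, the family of all blocks satisfies (ii) as well. Neither event involves the penalty.

On these events, let $\hT$ be any edge-symmetric solution. If $\cL(\hT,\Omega)>s^{10}$, then the claim holds for large $n$ because $r\to0$. Otherwise every block is clean. For $s\le s_0$ with $Bs<b$, Lemma \ref{lem:main} then gives
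\[
\cL(\hT,\Omega)\ge(1-\eta')\left\{1+\kappa+\frac{2K\kappa\,(b-Bs)}{1-(2K-1)b+Bs}\right\}r.
\]
Since $\alpha<\alpha_K<1/4$, we may take $a$ as close to $\alpha$ as we wish. As $a\uparrow\alpha$, $s\downarrow0$ and $\eta'\downarrow0$, the coefficient of $r$ tends to
\[
1+\kappa+\frac{2K\kappa\beta}{1-(2K-1)\beta}=1+\frac{\kappa(1+\beta)}{1-(2K-1)\beta}=C(K,\alpha),
\]
where $\beta=2\alpha+\alpha^2$. It remains to fix $a$, $s$ and $\eta'$ so that the coefficient exceeds $C(K,\alpha)-\eta$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}(b)}

Choose $a$ with $\alpha_K<a<\min(\alpha,1/4)$, so that $(2K-1)b>1$, and let $u=n^{-1/2}$. Each entry of $N$ has variance at most $8/n$. By Chebyshev's inequality there is therefore an $A$, depending only on $K$, such that a given block violates (i) with probability at most $0.04$. Fix $s\le s_0$ so small that $1-(2K-1)b+Bs<0$.

Call a block \emph{$v$-suitable} if it satisfies (i) and has $-\langle v,\xi_f\rangle\ge|v|u$ at its target. By the central limit theorem, the second requirement holds with probability at least $0.15$ for large $n$. So a block is $v$-suitable with probability at least $0.1$. By independence, with probability tending to one, at least $Q/20$ blocks of each type are $v$-suitable, for each $v\in\cV$.

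On this event, suppose that some edge-symmetric solution had fewer than $Q/20$ blocks that are not clean. For each type and each $v$ we could then select a clean $v$-suitable block of that type. Lemma \ref{lem:main} would apply to the selected family, and the left side of (\ref{T1}) would be negative, a contradiction. Hence at least $Q/20$ blocks are not clean. The claim follows with $\epsilon=\min\{s^{10},1/(1000J)\}$. \qed

\section*{Appendix 2: Proof of Theorem \ref{thm:fgl}}

\subsection*{Preliminaries}

Call an off-diagonal pair \emph{active} if the vector $\omega_{ij}$ is nonzero. Define $\bar\xi_{ij}^{(k)}=\xi_{ij}^{(k)}\{1+(\omega_{ij}^{(k)})^2\}^{-1/2}$ for $i\ne j$, and $\bar\xi_{ii}=\xi_{ii}$. Let $\cE(u)$ be the event that $\mx{\bar\xi}\le\sqrt2u$ and that, for all active pairs and all $k,k'$,
\[
|\bar\xi^{(k)}_{ij}|\le u,\qquad|\bar\xi^{(k)}_{ij}-\bar\xi^{(k')}_{ij}|\le\sqrt2u.
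\]

\begin{lemma}
\label{lem:noise}
Assume (\ref{regime}), and let $u=(1+\eta)r$ with $\eta>0$ fixed. Then $\Pr\{\cE(u)\}\to1$ uniformly over $\cU(\alpha,d)$.
\end{lemma}

\begin{proof}
The active pairs and the diagonal give $O(pd)=p^{1+o(1)}$ conditions. In each of them the threshold is $u$ times the standard deviation of a summand, so by (\ref{bernstein}) each fails with probability at most $p^{-(1+\eta)^2+o(1)}$. The other pairs give $O(p^2)$ conditions with variance one and threshold $\sqrt2u$. Each of these fails with probability at most $p^{-2(1+\eta)^2+o(1)}$. A union bound completes the proof.
\end{proof}

Let $\cT$ be the linear space of symmetric tuples that have no false positive. By the \emph{restricted problem} we mean the FGL problem with the added constraint $\Theta\in\cT$. In the next lemma, $u>0$ is arbitrary, and $F$, $\lambda_1$, $\lambda_2$ are defined from $u$ and $b$ by (\ref{lambdas}).

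\begin{lemma}
\label{lem:witness}
Let $\alpha<\alpha_K$ and $\beta<b<1/(2K-1)$. Suppose that $\cE(u)$ holds, that $\hT$ solves the restricted problem, and that $\|\Delta\|\le(b-\beta)/3$. Then $\hT$ is the FGL estimate, and $\mx{\Delta}\le(1+b)F+u$.
\end{lemma}

\begin{proof}
A subgradient of (\ref{fgl}) at $\hT$ has entries
\begin{equation}
\lambda_1\Gamma_k1_{i\ne j}+\lambda_2\sum_{k'\ne k}\Upsilon_{kk'}.
\label{subgrad}
\end{equation}
Here $\Gamma_k$ is a subgradient of the absolute value at $\hat\theta_{ij}^{(k)}$, and $\Upsilon_{kk'}=-\Upsilon_{k'k}$ is a subgradient of the absolute value at $\hat\theta_{ij}^{(k)}-\hat\theta_{ij}^{(k')}$. Optimality in the restricted problem means that $Z$ differs from one such subgradient by a tuple orthogonal to $\cT$.

On the diagonal, $Z$ therefore has the form (\ref{subgrad}), and $|z_{ii}^{(k)}|\le(K-1)\lambda_2=F-\lambda_1$. For an off-diagonal pair, partition the classes into \emph{levels} according to the value of $\omega_{ij}^{(k)}$. On a level $G$ with nonzero value, $z_{ij}$ and (\ref{subgrad}) have the same mean. The terms $\Upsilon_{kk'}$ with $k,k'\in G$ cancel in this mean, so
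\begin{equation}
\Big|\frac1{|G|}\sum_{k\in G}z_{ij}^{(k)}\Big|\le\lambda_1+(K-|G|)\lambda_2=F-(|G|-1)\lambda_2.
\label{mean}
\end{equation}

\medskip
\noindent\emph{Step 1: the remainder.} Let $\zeta=\max(F,\mx{Z})$. We claim that
\begin{equation}
\mx{\Delta+Z+\bar\xi}\le b\zeta.
\label{remainder}
\end{equation}
Write $\Omega=I+H$. By (\ref{identity}),
\[
-(\Delta+Z+\bar\xi)=(HZ+ZH+HZH)+(\xi-\bar\xi)+(\Omega Z\Omega+\xi)\Sigma\Delta.
\]
The entries of the first term are at most $\beta\zeta$ in absolute value, since $\|H\|\le\alpha$. For $i\ne j$, this bound improves by $2|\omega_{ij}^{(k)}|u$. Indeed, in $HZ$ and $ZH$ the coefficient $\omega^{(k)}_{ij}$ multiplies a diagonal entry of $Z$, which is at most $F-\lambda_1\le\zeta-u$ in absolute value. The improvement absorbs the second term, which is at most $|\omega_{ij}^{(k)}|u$ off the diagonal and zero on it.

For the third term, $\alpha<\alpha_2$ gives $\mx{\Omega Z\Omega}\le4\zeta/3$ and $\|\Sigma\|\le1.2$. Also $\mx{\xi}\le\sqrt2u\le0.6\zeta$, since $\zeta\ge\kappa u$. The entries of the third term are thus at most $3\zeta\|\Delta\|\le(b-\beta)\zeta$. This proves (\ref{remainder}).

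\medskip
\noindent\emph{Step 2: $\zeta=F$.} Put $\delta=b(\zeta-F)\ge0$. Since $\hT\in\cT$, the vector $\Delta_{ij}$ vanishes on the zero level and is constant on each other level. So (\ref{remainder}) and $\cE(u)$ give
\begin{align}
|z_{ij}^{(k)}|&\le\sqrt2u+bF+\delta\le\lambda_1+\delta&&\text{if the pair is not active},\label{c1}\\
|z_{ij}^{(k)}|&\le u+bF+\delta=\lambda_1-(K-1)\lambda_2+\delta&&\text{if it is active and }\omega_{ij}^{(k)}=0,\label{c2}\\
|z_{ij}^{(k)}-z_{ij}^{(k')}|&\le\sqrt2u+2bF+2\delta=2\lambda_2+2\delta&&\text{if }\omega_{ij}^{(k)}=\omega_{ij}^{(k')}\ne0.\label{c3}
\end{align}
In (\ref{c1}) we used $K\ge2$, which gives $\lambda_1\ge(1+1/\sqrt2)u+bF$. On a nonzero level $G$, (\ref{mean}) and (\ref{c3}) yield
\[
|z^{(k)}_{ij}|\le F-(|G|-1)\lambda_2+\frac{|G|-1}{|G|}(2\lambda_2+2\delta)\le F+2\delta.
\]
Every entry of $Z$ is now bounded by $F+2\delta$, so $\zeta-F\le2b(\zeta-F)$. As $b<1/3$, we conclude that $\zeta=F$ and $\delta=0$.

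The error bound follows from (\ref{remainder}). The error is zero at pairs that are not active, and at most $F+u+bF$ at active pairs. On the diagonal it is at most $F-\lambda_1+\sqrt2u+bF\le F$.

\medskip
\noindent\emph{Step 3: $Z$ is a subgradient.} We must write each off-diagonal $z_{ij}$ in the form (\ref{subgrad}). If the pair is not active, then by (\ref{c1}) we may take $\Upsilon=0$ and $\Gamma_k=z_{ij}^{(k)}/\lambda_1$.

If it is active, start from the subgradient given by the restricted problem. Replace $\Gamma$ by its average on each level, and replace $\Upsilon$ by its average on $G\times G'$ for each two distinct levels $G$ and $G'$. The new values are still admissible, because $\hat\theta_{ij}$ is constant on each level. On a nonzero level $G$, their contribution to (\ref{subgrad}) is constant and equal to the mean of $z_{ij}$ over $G$. We supply the rest by taking
\[
\Upsilon_{kk'}=\frac{z_{ij}^{(k)}-z_{ij}^{(k')}}{|G|\lambda_2}\qquad\text{for distinct }k,k'\in G,
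\]
which lies in $[-1,1]$ by (\ref{c3}). Within the zero level, take $\Upsilon_{kk'}=0$ and choose $\Gamma_k$ to make (\ref{subgrad}) equal to $z_{ij}^{(k)}$. By (\ref{c2}), $|\Gamma_k|\le1$.

Thus $\hT$ satisfies the optimality conditions of the unrestricted problem, whose solution is unique by strict convexity.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:fgl}}

By Lemma \ref{lem:noise} we may assume that $\cE(u)$ holds. Put $\rho=(1+b)F+u$, which is the bound in the theorem. By (\ref{regime}), $(d+1)\rho<(b-\beta)/3$ for large $n$.

For $0\le\tau<1$, consider the restricted problem with covariance matrices $\Sigma+\tau N$ and tuning parameters $\tau\lambda_1,\tau\lambda_2$. Its objective is strictly convex. Since $\Sigma+\tau N\succeq(1-\tau)\Sigma$, its sublevel sets lie in compact subsets of the positive definite tuples, locally uniformly in $\tau$. It therefore has a unique solution $\Omega+\Delta_\tau$, which is continuous in $\tau$, and $\Delta_0=0$.

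For $\tau>0$, Lemma \ref{lem:witness} applies to this problem with $\tau u$ in place of $u$. Each row of $\Delta_\tau^{(k)}$ has at most $d+1$ nonzero entries, so
\[
\|\Delta_\tau\|\le(b-\beta)/3\quad\Longrightarrow\quad\|\Delta_\tau\|\le(d+1)\tau\rho<(b-\beta)/3.
\]
By continuity, $\|\Delta_\tau\|\le(b-\beta)/3$ for all $\tau<1$. Let $\hT$ be a limit point of $\Omega+\Delta_\tau$ as $\tau\uparrow1$. It lies in $\cT$, and it is positive definite because it is strictly diagonally dominant with positive diagonal. Passing to the limit in the objective shows that it solves the restricted problem at $\tau=1$. By Lemma \ref{lem:witness}, it is the FGL estimate and $\cL(\hT,\Omega)\le\rho$. \qed

\section*{Appendix 3: Proof of Theorem \ref{thm:all}}

\subsection*{Proof of Theorem \ref{thm:all}(a)}

Let $u=(1-\eta')r$, where $\eta'\in(0,1)$ is so small that $(1+\kappa)\eta'<\eta$. Define $y\in\mathbb R^K$ by $y_k=\{1+\sqrt2(k-1)\}u$, and consider the $K+1$ vectors
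\[
y^1=y-ue_1,\qquad y^k=y-\frac{u}{\sqrt2}(e_k-e_{k-1})\quad(2\le k\le K),\qquad y^{K+1}=y+ue_K.
\]
Each is at distance $u$ from $y$. The first coordinate of $y^1$ is zero, coordinates $k-1$ and $k$ of $y^k$ are equal for $2\le k\le K$, and the last coordinate of $y^{K+1}$ is $(1+\kappa)u$.

Call an estimated vector \emph{acceptable} for a true vector if it has no false positive and all of its errors are smaller than $(1+\kappa)u$. No vector is acceptable for all of $y^1,\ldots,y^{K+1}$. Indeed, the first $K$ force it to be zero, and zero is not acceptable for the last.

Take $\lfloor p/2\rfloor$ disjoint pairs of features. Draw the vector $\omega_f$ for each pair independently and uniformly from $y^1,\ldots,y^{K+1}$, and set all other off-diagonal entries to zero. For large $n$, the resulting models lie in $\cU(\alpha,1)$. Let $\pi_k$ be the density of the data on one pair under $y^k$, and let $\pi_0$ be the density under $y$.

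The vectors $\omega_f$ are independent given the data. Whatever the estimate, the posterior probability that it is acceptable at a given pair is at most $1-\min_{k\ge1}\pi_k/\sum_{k\ge1}\pi_k$, evaluated at the data on that pair. We multiply over the pairs and average over their data, which are independent. Averaged over the random model,
\begin{equation}
\Pr\{\cL(\hT,\Omega)<(1+\kappa)u\}\le\left(1-\frac{1}{K+1}\int\min_{k\ge1}\pi_k\right)^{\lfloor p/2\rfloor}.
\label{bayes}
\end{equation}

It remains to bound the integral. Bivariate normal laws whose precision matrices have unit diagonal and off-diagonal entry $\omega$ form a natural exponential family. Its log-partition function is $-\frac12\log(1-\omega^2)$, whose second derivative tends to one as $\omega\to0$. So under $\pi_0$, the log likelihood ratio $\ell_k=\log(\pi_0/\pi_k)$ has mean $(1+o(1))nu^2/2$ and variance $(1+o(1))nu^2$. Hence
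\[
\mathbb E_0\max_k\ell_k\le\max_k\mathbb E_0\ell_k+\Big(\sum_k\mathrm{Var}_0\,\ell_k\Big)^{1/2}=\{(1-\eta')^2+o(1)\}\log p.
\]
By Jensen's inequality, $\int\min_{k\ge1}\pi_k=\mathbb E_0\exp(-\max_k\ell_k)\ge p^{-(1-\eta')^2-o(1)}$. The right side of (\ref{bayes}) therefore tends to zero. \qed

\subsection*{Proof of Theorem \ref{thm:all}(b)}

Fix $\eta'>0$. By (\ref{bernstein}) and Lemma \ref{lem:noise}, we may assume that $\mx{N}\le Ar$ for a constant $A=A(\alpha)$, and that $\cE((1+\eta')r)$ holds.

Choose any symmetric tuple $\Psi_0$ with $\|\Psi_0\|\le2$ and $\mx{S\Psi_0-I}\le2Ar$. One exists, since $\Omega$ qualifies. The identity $\Psi_0-\Omega=\Omega(S\Psi_0-I-N\Psi_0)$ gives $\mx{\Psi_0-\Omega}\le8Ar$. Obtain $\Psi$ by setting to zero the entries of $\Psi_0$ that are at most $8Ar$ in absolute value. Then $D=\Psi-\Omega$ vanishes wherever $\Omega$ does, so $\mx{D}=O(r)$ and $\|D\|=O(dr)$. For $Y=2\Psi-\Psi S\Psi$ we have
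\[
Y-\Omega=-\xi-DN\Omega-\Omega ND-D\Sigma D-DND.
\]
The entries of the last four terms are $O(dr^2+d^2r^3)$, which is $o(r)$ by (\ref{regime}).

Put $u=(1+2\eta')r$. We estimate the diagonal by that of $Y$, with error at most $\sqrt2u$ for large $n$. For $i\ne j$, let $x_k=\phi(Y_{ij}^{(k)})$, where $\phi=\sinh^{-1}$. Since $\phi'(\omega)=(1+\omega^2)^{-1/2}$,
\[
x_k-\phi(\omega^{(k)}_{ij})=-\bar\xi_{ij}^{(k)}+o(r)
\]
uniformly. For large $n$, these errors therefore obey the bounds that define $\cE(u)$.

If $\max_k|x_k|\le\sqrt2u$, set $\hat\theta_{ij}=0$. Otherwise form a graph on $\{0,1,\ldots,K\}$, joining class $k$ to $0$ if $|x_k|\le u$, and joining classes $k$ and $k'$ if $|x_k-x_{k'}|\le\sqrt2u$. The classes in the component of $0$ receive the estimate zero. The classes in any other component receive $\sinh$ of the midpoint of the range of their values $x_k$.

This rule makes no false positive. A pair that is not active is set to zero at the first step. At an active pair that is not set to zero, true zeros are joined to $0$ and truly tied classes are joined to each other.

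Finally we bound the error at an active pair. If class $k$ is set to zero, at the first step or through the component of $0$, then $|x_k|\le\kappa u$. Hence $|\omega_{ij}^{(k)}|\le\sinh\{(1+\kappa)u\}=(1+\kappa+o(1))u$. Otherwise the midpoint of its component is within $(K-1)u/\sqrt2+u=(1+\kappa)u/2$ of $\phi(\omega_{ij}^{(k)})$. Between these two points the slope of $\sinh$ is at most $\sqrt{1+\alpha^2}+o(1)<2$, so the error is at most $(1+\kappa)u$. Thus $\cL(\hT,\Omega)\le(1+\kappa+o(1))(1+2\eta')r$, and the claim follows for small $\eta'$. \qed

\end{document}
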